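\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\mc}[1]{{\cal #1}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{The Approximation Threshold of Perfect Fair Packing\\ with Large Groups and Many Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\em perfect fair packing} problem (PFP), the vertices of a colored complete graph with nonnegative edge weights must be split into groups of maximum total weight, and each group must match one of a fixed finite list of colored patterns.
Perfect fair-triangle packing is a special case. So are its versions for $k$-cycles, paths and $k$-cliques, for any fixed $k$ and any fixed number of colors.

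We determine the best approximation ratio that holds for all such lists.
It is a constant $\gamma$ given by a variational formula, and $0.453<\gamma<0.49$.
For every fixed list and every fixed $\epsilon>0$, a randomized polynomial-time algorithm achieves expected ratio $\gamma-\epsilon$.
Conversely, ratio $\gamma+\epsilon$ is NP-hard for every sufficiently large constant $k$ when each group is a $k$-clique with one vertex of each of $k$ colors.
It follows that fairness has a computational price. Partitioning into groups of size at most $k$ has a $\frac12$-approximation for every fixed $k$, but for large $k$ ratio $0.49$ becomes NP-hard once $k$ colors must be represented proportionally.
\\\\
\textbf{Keywords: } Fair packing; approximation threshold; multidimensional assignment; random matchings
\end{abstract}

\section{Introduction}

\subsection{Model and motivation}

Gong, Chen and Mumey~\cite{GCM26} introduced {\em perfect fair-triangle packing} (PFTP).
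Its goal is to split a weighted complete graph with red and blue vertices into triangles of maximum total weight, so that both colors appear in every triangle.
They obtained the ratio $\frac{16}{47}-\epsilon$, and proposed longer cycles, longer paths and more colors for future study.
Two questions lie behind these proposals.
How much of the optimum can be guaranteed when the groups are large and the colors are many?
Does fairness itself make the problem harder to approximate?

We answer both in one model.
A {\em pattern} is a graph whose vertices, called {\em seats}, are colored, and a {\em rule} is a finite set of patterns.
A group is formed by choosing a pattern and filling each seat with an input vertex of that color. It earns the weights of the pattern's edges.
PFP asks for a heaviest partition of the input vertices into such groups.

The two bichromatic triangles give PFTP.
For bounded group size and a fixed set of colors, rules also express the balance condition of~\cite{CKL17} and the lower and upper quotas of~\cite{BCF19,BGK19}.
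The {\em rainbow rule} $\mc{K}_k$ has a single pattern, a clique on $k$ seats of distinct colors.
It describes committees in which each of $k$ constituencies has one member and every two members interact.

\subsection{Related work}

\noindent{\bf Triangle and set packing: }
Without colors, triangle packing is a case of weighted $3$-set packing, whose approximation factor has recently dropped from $1.786$~\cite{TW23} to $1.6908$~\cite{TX26} and then to $\frac32+\epsilon$~\cite{WYY26}.
This route does not extend well to large groups, since $k$-set packing has no factor $o(k)$ unless NP$\,\subseteq\,$BPP~\cite{LST24}.

\noindent{\bf Partitioning into cliques: }
Matchings give ratio $\frac12$ for uncolored groups of size $3$ or $4$~\cite{FGK92}, and ratio $\frac1k$ or $\frac1{k-1}$ for groups of size at most $k$~\cite{LHS23}.
The rainbow rule is the maximization form of multidimensional assignment with clique costs~\cite{BCS94}.
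He, Liu and Zhao~\cite{HLZ00} designed matching-based algorithms for it.
Matching the best color class to each of the others gives ratio $\frac2k$.

\noindent{\bf Rounding configuration LPs: }
The rounding of Kleinberg and Tardos~\cite{KT02} keeps half of the weight (see Corollary~\ref{cor:price}), but breaks fair groups into fragments that need not be fair.
Feige {\em et al.}~\cite{FFI15} obtain one third of the optimal welfare when each bidder's valuation is a maximum of nonnegative graph valuations.
Using one bidder per group and refilling the empty seats turns this into a $\frac13$-approximation for PFP.
We know of no better earlier bound that holds for all rules, or for all the rules $\mc{K}_k$.

\noindent{\bf Random matchings: }
Our auction is the max-product algorithm for matchings~\cite{BSS08}.
Recursions of this kind were used to compute optimal matchings in random graphs in~\cite{Ald01,GNS06,BLS13}, and the inner part of our formula for $\gamma$ is a weighted relative of the formula in~\cite{BLS13}.
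Our upper bound follows the interpolation method~\cite{Gue03,FL03}. It has to handle edges that share their randomness in a way chosen by an adversary.

\subsection{Our results and approaches}

Weights are nonnegative throughout. With $\gamma\in(0.453,0.49)$ as in Definition~\ref{def:gamma}, we prove the following.
\begin{itemize}
\parskip=0pt
\item[1.] For every fixed rule and fixed $\epsilon>0$, PFP has a randomized polynomial-time algorithm with expected ratio $\gamma-\epsilon$ (Theorem~\ref{thm:alg}).
\item[2.] For every $\epsilon>0$ and every sufficiently large constant $k$, ratio $\gamma+\epsilon$ is NP-hard for $\mc{K}_k$, even with weights in $\{0,1\}$ (Theorem~\ref{thm:hard}).
\item[3.] For every sufficiently large constant $k$, requiring proportional representation of $k$ colors makes partitioning into groups of size at most $k$ strictly harder to approximate, unless NP$\,=\,$RP (Corollary~\ref{cor:price}).
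\end{itemize}
The first result covers the cycle, path and multicolor problems proposed in~\cite{GCM26}, for fixed group sizes and color sets. It also exceeds $\frac{16}{47}$ for PFTP.
We do not claim that $\gamma$ is optimal for triangles, cycles or paths.

In the algorithm, each group draws several candidates from a configuration LP, and its seats bid separately for the vertices of these candidates.
Seen from one seat, the competition is a random tree whose law does not depend on the input.
The trees of two seats may be strongly correlated, but they are independent and identically distributed once their common part is fixed.
So a candidate that wins one seat with probability $p$ wins two seats with probability at least about $p^2$.

The hardness proof starts from the partition systems of Feige~\cite{Fei98}, and makes each color a choice of hash functions.
Any solution then induces, for each color, a matching in a hashed bipartite graph.
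There are only constantly many colors, so a solution can make many edges share a hash value.
The main step shows that this sharing cannot beat the value attained by the auction.

Section~\ref{sec:basic} collects basic definitions, and Section~\ref{sec:gamma} defines PFP and $\gamma$.
Sections~\ref{sec:alg} and~\ref{sec:hard} contain the algorithm and the hardness proof.
Section~\ref{sec:end} lists what remains open.

\section{Basic definitions}\label{sec:basic}

We write $[d]=\{1,\ldots,d\}$, $z^+=\max\{z,0\}$ and $\|\lambda\|^2=\sum_i\lambda_i^2$.
A maximum over the empty set is $0$.
The variables $U,U_1,U_2,\ldots$ are independent and uniform on $[0,1]$.
For an edge-weighted bipartite multigraph $K$, let $\nu(K)$ be the maximum weight of a matching.
We use three standard facts.
\begin{itemize}
\item[F1.] (Shapley~\cite{Sha62}.) For a set $J$ of left vertices of $K$, let $\ell(J)=\nu(K)-\nu(K-J)$. Then $\ell(J\cup J')\ge\ell(J)+\ell(J')$ for disjoint $J,J'$.
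\item[F2.] (Harris~\cite{Har60}.) If a random subset of a finite set contains each element independently, then decreasing events $A_1,\ldots,A_m$ satisfy $\Pr[\bigcap_iA_i]\ge\prod_i\Pr[A_i]$.
\item[F3.] (Mecke formula~\cite{LP17}.) If $\Pi$ is a Poisson process with finite intensity measure $m$ and $f\ge0$, then $\E\sum_{g\in\Pi}f(g,\Pi)=\int\E f(g,\Pi+g)\,dm(g)$.
\end{itemize}

A {\em price curve} is a nondecreasing function $Q:[0,1]\to[0,1]$.
Its distribution function is $F(z)=\Pr[Q(U)\le z]$.
For $\lambda\in[0,1]^d$ and $f\in[0,1]$, put
\[
u_Q(\lambda)=\E\max_{i\in[d]}\,(\lambda_i-Q(U_i))^+,\qquad
\psi(Q)=\int_0^1Q(x)\ln\frac1x\,dx,\qquad
\kappa(f)=\int_f^1\ln\frac1x\,dx .
\]
Calculus and Fubini's theorem give
\begin{equation}\label{eq:kappa}
\kappa(f)=1-f+f\ln f=\sup_{g\ge0}\,(1-e^{-g}-fg),\qquad
\psi(Q)=\int_0^1\kappa(F(z))\,dz .
\end{equation}

\section{The perfect fair packing problem (PFP) and the constant $\gamma$}\label{sec:gamma}

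Let $G$ be a complete graph with colored vertex set $V$ and weights $w\ge0$.
A {\em copy} of a pattern $H$ is an injective color-preserving map $S:V(H)\to V$.
Its weight is $w(S)=\sum_{\{s,s'\}\in E(H)}w(S(s),S(s'))$.
When we say that a copy contains a vertex or meets a set, we refer to its image.

\begin{problem}
Fix a rule $\mc{R}$, and let $k$ be the largest number of seats in one of its patterns.
Given $G$, find copies of patterns in $\mc{R}$ that partition $V$ and have maximum total weight.
We assume that such a partition exists.
\end{problem}

\begin{definition}\label{def:gamma}
For a probability distribution $\mu$ on $[0,1]^d$, let
\[
\Gamma(\mu)=\inf_Q\Big\{\E_{\lambda\sim\mu}\big[2u_Q(\lambda)-\|\lambda\|^2\big]+2\psi(Q)\Big\},
\]
where $Q$ ranges over price curves. Let $\gamma$ be the supremum of $\Gamma(\mu)$ over all $d$ and $\mu$.
\end{definition}

The function $u_Q$ is $1$-Lipschitz in the maximum norm for every $Q$.
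Hence the supremum is unchanged if we restrict it to {\em smooth} $\mu$, meaning those with a density.

For any $\mu$, we define price curves $Q_0,Q_1,\ldots$ as follows.
Let $Q_0=0$, and let $\lambda\sim\mu$ be independent of the $U_i$.
Given $Q_t$, put
\[
B_i^t=\lambda_i-\max_{l\ne i}\,(\lambda_l-Q_t(U_l))^+,\qquad
\Lambda_t(z)=\sum_{i=1}^d\Pr[B_i^t>z].
\]
Let $Q_{t+1}$ be the quantile function of the distribution function $e^{-\Lambda_t(z)}$, $z\in[0,1]$.
Finally, put
\[
p_i^t(\lambda)=\Pr[B_i^t>Q_{t+1}(U_i)\mid\lambda].
\]
In the algorithm, $B_i^t$ will be a bid and $p_i^t$ its probability of winning.

\begin{lemma}\label{lem:fixed}
Let $\mu$ be smooth. Then $Q_t$ and $B_i^t$ increase to limits $Q$ and $B_i$.
The events $W_i=\{B_i>Q(U_i)\}$ are disjoint, and for almost every $x$,
\begin{equation}\label{eq:density}
\sum_i\Pr[W_i\mid U_i=x]\le\ln\frac1x,\quad\mbox{with equality if }Q(x)>0 .
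\end{equation}
Moreover, $p_i(\lambda)=\Pr[W_i\mid\lambda]$ satisfies
$\liminf_t\E\|p^t(\lambda)\|^2\ge\E\|p(\lambda)\|^2\ge\Gamma(\mu)$.
\end{lemma}
\begin{proof}
Raising $Q_t$ raises every $B_i^t$, and hence raises $Q_{t+1}$.
Since $Q_1\ge Q_0$, both sequences increase.
By monotone convergence, the distribution function of $Q$ is $F=e^{-\Lambda}$, where $\Lambda(z)=\sum_i\Pr[B_i>z]$.

As $\mu$ is smooth, $B_i$ has no atoms. So $F$ is continuous on $[0,1]$, and $Q$ is strictly increasing wherever it is positive.
Thus $F(Q(x))\ge x$, with equality if $Q(x)>0$.
The left side of~(\ref{eq:density}) equals $\Lambda(Q(x))=-\ln F(Q(x))$, because $B_i$ is independent of $U_i$. This proves~(\ref{eq:density}).

The event $W_i$ says that $\lambda_i-Q(U_i)$ is positive and exceeds $\lambda_l-Q(U_l)$ for all $l\ne i$.
These events are disjoint, and ties have probability zero. Therefore
\[
\E\sum_i\lambda_ip_i(\lambda)=\E u_Q(\lambda)+\E\sum_iQ(U_i){\bf 1}_{W_i}=\E u_Q(\lambda)+\psi(Q),
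\]
by~(\ref{eq:density}).
Now $p_i^2\ge2\lambda_ip_i-\lambda_i^2$ gives $\E\|p\|^2\ge\Gamma(\mu)$.
On $W_i$ we have $B_i^t>Q_{t+1}(U_i)$ for all large $t$, so Fatou's lemma gives the remaining inequality.
\end{proof}

\begin{lemma}\label{lem:numbers}
$0.453<\gamma<0.49$.
\end{lemma}
\begin{proof}
{\em Lower bound.}
Let $a_1=1$ and $a_{r+1}=a_re^{-a_r}$, so that $a_r\to0$.
Take independent $x_1,\ldots,x_d$ such that $\ln\frac1{x_r}$ is uniform on $[\ln\frac1{a_r},\ln\frac1{a_{r+1}}]$, an interval of length $a_r$.
Put $R_r=\prod_{l<r}(1-x_l)$ and $\lambda_r=R_rx_r$, and let $\mu$ be the law of $\lambda$.
Since $\E[1-x_r]=e^{-a_r}$, we have $\E R_r=a_r$.

Fix $Q$. To bound $u_Q$ from below, select the first $r$ with $U_r\le x_r$, if there is one.
Given $x_1,\ldots,x_d$, index $r$ is selected with probability $\lambda_r$. Hence
\[
\E u_Q(\lambda)\ge\E\|\lambda\|^2-\int_0^1Q(x)\sum_ra_r\Pr[x_r\ge x]\,dx\ge\E\|\lambda\|^2-\psi(Q).
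\]
The last step holds because $a_r\Pr[x_r\ge x]$ is the length of the part of the $r$-th interval inside $[0,\ln\frac1x]$.
So $\Gamma(\mu)\ge\sum_r\E\lambda_r^2$, where $\E\lambda_r^2=\E[R_r^2](a_r^2-a_{r+1}^2)/(2a_r)$.

The first term is $\frac12(1-e^{-2})>0.4323$.
The second exceeds $0.0161$, as $\E R_2^2=\frac2e-\frac12-\frac1{2e^2}$.
For $r\ge3$, the bound $\E R_r^2\ge a_r^2$ gives $\E\lambda_r^2\ge\frac13(a_r^3-a_{r+1}^3)$. These terms sum to $\frac13a_3^3>0.0055$ as $d\to\infty$.
Thus $\gamma>0.453$.

{\em Upper bound.}
Let $\mu$ be smooth, take $p$ from Lemma~\ref{lem:fixed}, and put $h(s)=\E\sum_i(p_i(\lambda)-s)^+$.
Then $h$ is convex and $\Gamma(\mu)\le\E\|p\|^2=2\int_0^1h$.
Fix $s,f\in[0,1]$. If exactly $m$ indices have $p_i(\lambda)>s$, then the disjointness of the $W_i$ gives
\[
\sum_{i:\,p_i(\lambda)>s}p_i(\lambda)\le1-(1-f)^m+\sum_i\Pr[W_i,\ U_i>f\mid\lambda].
\]
Subtracting $ms$, averaging over $\lambda$ and using~(\ref{eq:density}), we get
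\[
h(s)\le\kappa(f)+\sum_{j\ge0}\big(f(1-f)^j-s\big)^+ .
\]
The choice $f=s$ gives $h(s)\le\kappa(s)$. We also use the following values.
\[
\begin{array}{c|ccccccc}
s&0.04&0.08&0.12&0.16&0.20&0.24&1/e\\\hline
f&0.04&0.10&0.18&0.20&0.28&1/e&1/e\\
h(s)\le&0.8313&0.7008&0.6000&0.5182&0.4452&0.3922&0.2643
\end{array}
\]
By convexity, the trapezoid rule bounds the integral of $h$ over $[0.04,1/e]$ by $0.1571$.
The integrals of $\kappa$ over $[0,0.04]$ and $[1/e,1]$ are below $0.0363$ and $0.0513$.
Hence $\gamma\le0.4894$.
\end{proof}

\section{A randomized $(\gamma-\epsilon)$-approximation algorithm for PFP}\label{sec:alg}

The algorithm has three constant parameters: a distribution $\mu$ on $[0,1]^d$, a number $T$ of rounds, and an integer $L$.

\subsection{The relaxation and the auction}

For each $H\in\mc{R}$, guess the number $n_H$ of copies of $H$ in an optimal solution.
If $n_H<L$, guess these copies too, set them aside, and remove their vertices from $V$ and $H$ from $\mc{R}$.
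There are polynomially many guesses, and afterwards every $n_H$ is at least $L$.
Now solve the following LP, which has one variable for each copy of each pattern:
\begin{equation}\label{eq:lp}
\max\sum_Sw(S)x_S\quad\mbox{s.t.}\quad
\sum_{S\ni v}x_S=1\ \ (v\in V),\quad
\sum_{S\mbox{\scriptsize\ a copy of }H}x_S=n_H\ \ (H\in\mc{R}),\quad x\ge0 .
\end{equation}
A {\em candidate} for $H$ is a random copy of $H$, equal to $S$ with probability $x_S/n_H$.
It contains any given vertex with probability at most $1/L$.
Figure~\ref{fig:alg} shows how $x$ is rounded.

\begin{figure}[htb]
\begin{center}
\framebox{\begin{minipage}{0.94\textwidth}
Algorithm {\sc Auction}:\\
Input: an optimal solution $x$ of~(\ref{eq:lp});
\begin{itemize}
\parskip=0pt
\item[1.] For each $H$, open a Poisson number of {\em tables}, with mean $n_H$. Each table has its own set of the seats of $H$. It independently draws a vector $\lambda\sim\mu$ and candidates $S_1,\ldots,S_d$ for $H$.
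\item[2.] Form a bipartite multigraph between all seats and $V$. The $i$-th edge of seat $s$ of a table goes to $S_i(s)$ and has weight $\lambda_i$. Write $\lambda_e$ for the weight of an edge $e$.
\item[3.] Set $P_e^0=0$ for every edge $e$. For $t=0,\ldots,T$, compute
\[
b_e^t=\lambda_e-\max_{e'}\,(\lambda_{e'}-P_{e'}^t)^+,\qquad P_e^{t+1}=\max_{e''}\,(b_{e''}^t)^+,
\]
where $e'$ ranges over the other edges at the seat of $e$, and $e''$ over the other edges at its vertex.
\item[4.] Seat vertices according to $M=\{e:b_e^T>P_e^{T+1}\}$.
\item[5.] If $H$ has more than $n_H$ tables, keep $n_H$ of them uniformly at random. If it has fewer, add empty tables.
\item[6.] Fill the empty seats with unseated vertices of the correct colors.
\end{itemize}
\end{minipage}}
\end{center}
\caption{Rounding the LP by an auction.}\label{fig:alg}
\end{figure}

\begin{observation}\label{obs:feasible}
{\sc Auction} always returns a feasible solution.
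\end{observation}
\begin{proof}
An edge of $M$ has the strictly highest bid at its vertex.
By induction, $P_e^t$ is nondecreasing in $t$. So $e\in M$ implies $b_e^T>P_e^T$, which makes $e$ the unique maximizer of $\lambda_e-P_e^T$ at its seat.
Hence $M$ is a matching.
Summing the constraints of~(\ref{eq:lp}) shows that, after Step~5, each color has as many seats as vertices. So Step~6 succeeds.
\end{proof}

\subsection{A key lemma}

We define random weighted trees $\mathbb{T}_t$, each rooted at a vertex.
The tree $\mathbb{T}_0$ is a single vertex.
In $\mathbb{T}_{t+1}$, for each $l\in[d]$, a Poisson number of seats with mean $1$ are joined to the root by their $l$-th edges.
Each such seat draws its edge weights from $\mu$, and its other $d-1$ edges lead to independent copies of $\mathbb{T}_t$.

Run Step~3 from the leaves upward.
By induction, the root of $\mathbb{T}_t$ quotes a price distributed as $Q_t(U)$, since the number of bids above $z$ at the root of $\mathbb{T}_{t+1}$ is Poisson with mean $\Lambda_t(z)$.
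So if a seat has weights $\lambda$ and its edges lead to independent copies of $\mathbb{T}_{T+1}$, then its $i$-th edge is selected with probability $p_i^T(\lambda)$.

\begin{lemma}\label{lem:pair}
Fix a copy $S$ of $H$, distinct seats $s,s'$ of $H$, an index $i$ and a vector $\lambda$.
In Step~1, open one extra table for $H$ with vector $\lambda$ and $i$-th candidate $S$, and draw its other candidates as usual.
Then the $i$-th edges of its seats $s$ and $s'$ both belong to $M$ with probability at least $p_i^T(\lambda)^2-\delta_L$.
Here $\delta_L$ depends only on $k,d,T,L$ and tends to $0$ as $L\to\infty$.
\end{lemma}
\begin{proof}
We compare the surroundings of the extra table with an ideal branching process.
This process creates {\em probes}, which are sets of one or two vertices.
Each candidate $C$ of the extra table defines a probe $\{C(s),C(s')\}$ of level $0$.
For each probe $I$ of level at most $T$, each $l\in[d]$ and each copy $C$ meeting $I$, we independently create a Poisson number of tables, with mean $x_C$, whose $l$-th candidate is $C$.
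We call this candidate an {\em entry} of $I$.
Each such table draws its vector and its other candidates afresh, and each fresh candidate $C'$ defines the probe $C'(C^{-1}(I))$ of the next level.

A probe creates at most $2d$ tables in expectation. So the expected number of candidates in the process is at most some $N_0=N_0(d,T)$.
Call the process {\em clean} if every probe meets only the candidate that defines it and its own entries.

{\em The process is almost always clean.}
Generate $S$ first and then the fresh candidates one at a time, each followed at once by the entries of its probe.
Cleanness can fail only if a fresh candidate meets an earlier candidate, or if an entry of its probe meets an earlier probe.
Suppose at most $N$ candidates have been generated.
The first event has probability at most $kN/L$.
The copies that meet earlier probes have total $x$-value at most $2N$, and each meets the fresh candidate with probability at most $k/L$. So the second event has probability at most $2dkN/L$.
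Thus the process is unclean with probability at most
\[
\delta_L=\min_{N\in\mathbb{N}}\Big(\frac{N_0}N+\frac{3dkN^2}L\Big).
\]

{\em A clean process describes the algorithm.}
The tables of Step~1 form a Poisson process, in which those with $l$-th candidate $C$ have intensity $x_C$.
Explore this process probe by probe.
The tables that meet the current probe but no previously explored probe form a Poisson process independent of what has been seen.
They have the same law as the ideal tables of this probe, after we discard those that meet a previously explored probe and those whose entry is not their first candidate meeting the probe.
A clean process discards nothing.
So the two can be coupled to agree whenever the ideal process is clean.
In that case, the parts of the bipartite graph that determine the decisions at $s$ and $s'$ are the two weighted trees obtained by following the descendants of $s$ and of $s'$ in the ideal process.

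{\em The two ideal trees are conditionally independent and identically distributed.}
Since $\sum_{C\ni v}x_C=1$ for every $v$, each tree by itself consists of a seat with weights $\lambda$ joined to independent copies of $\mathbb{T}_{T+1}$.
Call a table {\em shared} if its entry contains both vertices of a two-vertex probe.
Let $\mc{D}$ record the extra table and all shared tables, with their vectors and candidates. It determines all two-vertex probes.

Condition on $\mc{D}$, and consider a two-vertex probe $\{v,v'\}$ of level at most $T$.
For each $l$, the numbers of unshared tables at $v$ and at $v'$ are independent Poisson variables with the same mean $1-\sum_{C\ni v,v'}x_C$.
Below an unshared table all probes are single vertices. So it carries an independent weighted subtree, whose law depends only on $l$ and the level.
This proves the claim.

Let $Y$ be the probability, given $\mc{D}$, that the $i$-th edge of $s$ is selected in its ideal tree.
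Both $i$-th edges are selected with probability $\E[Y^2]\ge(\E Y)^2=p_i^T(\lambda)^2$.
\end{proof}

\subsection{The complete algorithm}

The complete algorithm runs {\sc Auction} for every guess that makes~(\ref{eq:lp}) feasible, restores the copies set aside, and returns the heaviest result.

\begin{theorem}\label{thm:alg}
For every fixed rule $\mc{R}$ and fixed $\epsilon>0$, PFP has a randomized polynomial-time algorithm whose output is always feasible and has expected weight at least $\gamma-\epsilon$ times the optimum.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:fixed}, there are $\mu$ and $T$ with $\E\|p^T\|^2>\gamma-\epsilon/2$.
Each term $\E(p_i^T)^2$ is the probability that two strict inequalities hold in two finite random trees that share only their root vector. Both sides of these inequalities are continuous in the edge weights.
By Fatou's lemma, the bound survives rounding all vectors to a sufficiently fine grid. It then survives a small change of the probabilities.
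So we may take $\mu$ finitely supported and rational.

Consider the correct guess. The value of~(\ref{eq:lp}) is at least the weight of the optimal copies that were not set aside.
If $N$ is Poisson with mean $n_H$, then the extra table of Lemma~\ref{lem:pair} is dropped in Step~5 with probability at most $\E(N+1-n_H)^+/n_H\le2/\sqrt L$.
A kept table earns $w(S_i(s),S_i(s'))$ whenever $\{s,s'\}$ is a pattern edge and the $i$-th edges of both seats lie in $M$. For different $i$ these events are disjoint.
By F3 and Lemma~\ref{lem:pair}, the expected weight is at least
\[
\sum_Sx_Sw(S)\sum_{i=1}^d\Big(\E\,p_i^T(\lambda)^2-\delta_L-\frac2{\sqrt L}\Big)\ge\Big(\gamma-\frac{3\epsilon}4\Big)\sum_Sx_Sw(S)
\]
for a large enough constant $L$.
All random choices can be simulated in polynomial time within total variation distance $\epsilon/4$. This costs at most $\epsilon/4$ times the optimum.
Feasibility is Observation~\ref{obs:feasible}.
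\end{proof}

\section{NP-hardness of $(\gamma+\epsilon)$-approximation}\label{sec:hard}

\subsection{Matchings in hashed graphs}

\begin{definition}
A {\em piece system} has $n$ groups, a finite set $\mc{S}$ of sites, a finite set of labels, and a set of pieces.
A piece $e$ has a group $j(e)$, a site $s(e)$, a label $a(e)$ and a weight $\lambda_e\in[0,1]$.
Each group $j$ has at most $d$ pieces, and $\lambda^j\in[0,1]^d$ lists their weights, padded with zeros.
For a map $X$ from labels to $[q]$, the bipartite multigraph $K_X$ has the groups on the left and $\mc{S}\times[q]$ on the right. Piece $e$ is an edge from $j(e)$ to $(s(e),X(a(e)))$.
\end{definition}

A label may occur in any number of groups and sites.
Fix a piece system and a price curve $Q$, and let $K$ be a weighted bipartite multigraph with the groups on the left.
To {\em price} a label $a$ in $K$, draw an independent price $P_s$ distributed as $Q(U)$ for each site $s$. Then add each piece $e$ with label $a$ as an edge of weight $\lambda_e-P_{s(e)}$ from $j(e)$ to a new right vertex of its own.
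Let $D_a(K)$ be the expected increase of $\nu$.

The next lemma compares competing for a vertex with paying a price for it.

\begin{lemma}\label{lem:layer}
Let $\mc{A}$ be a set of labels, and let $\omega$ contain each of them independently with probability $\theta\le\frac12$.
Obtain $K^\omega$ from $K$ by adding one new right vertex per site, and adding each piece $e$ with $a(e)\in\omega$ as an edge from $j(e)$ to the vertex of $s(e)$. Then
\[
\E\,\nu(K^\omega)\le\nu(K)+\theta\sum_{a\in\mc{A}}D_a(K)+|\mc{S}|\,(\psi(Q)+\theta).
\]
\end{lemma}
\begin{proof}
We build an auxiliary graph. It contains a separate copy $K_a$ of $K$ for each $a\in\omega$, and each piece with label $a$ starts at its group in $K_a$.
Each site $s$ is either {\em contested} or {\em priced}.
If it is contested, all its pieces end at one common right vertex.
If it is priced, each of its pieces ends at its own right vertex and has its weight reduced by $P_s$. The prices $P_s$ are distributed as $Q(U)$, independent across sites, and common to all labels.
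The {\em gain} is the value of $\nu$ on this graph minus $|\omega|\nu(K)$.

If all sites are priced, the expected gain is $\theta\sum_aD_a(K)$.
If all sites are contested, the gain is at least $\nu(K^\omega)-\nu(K)$.
To see this, take an optimal matching of $K^\omega$. Let $M_a$ be its set of new edges with label $a$, of total weight $\lambda(M_a)$, and let $J_a$ be their groups. By F1,
\[
\nu(K^\omega)-\nu(K)=\sum_a\lambda(M_a)-\ell\Big(\bigcup_aJ_a\Big)\le\sum_a\big(\lambda(M_a)-\ell(J_a)\big).
\]
The right side is attained in the auxiliary graph by using $M_a$ and an optimal matching of $K_a-J_a$ for each $a$.

It remains to show that changing one site $s$ from priced to contested raises the expected gain by at most $\psi(Q)+\theta$.
Fix the status and prices of the other sites.
Break ties by a fixed infinitesimal perturbation of the edge weights, so that optimal matchings are unique.
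Let $f(z)$ be the gain when $P_s=z$, and let $N(z)$ be the number of pieces of site $s$ in the optimal matching.
The function $f$ is convex and piecewise linear, with $f'=-N$ almost everywhere. Also, $f(1)$ is the gain without site $s$. Hence
\[
\E_{P_s}f(P_s)-f(1)=\int_0^1F(z)N(z)\,dz .
\]
Let $f^*$ be the gain when $s$ is contested. Then at most one piece of $s$ is used, so $f(z)\ge f^*-z$.
For $z<f^*-f(1)$ this gives $f(z)>f(1)$, and so $N(z)\ge1$.
Averaging over $\omega$, the expected increase is therefore at most
\begin{equation}\label{eq:switch}
\int_0^1\big(\Pr[N(z)\ge1]-F(z)\,\E N(z)\big)\,dz .
\end{equation}

Fix $z$. Let $A_a$ be the event that $a\in\omega$ and the optimal matching uses a piece with label $a$ and site $s$.
We claim that $A_a$ is increasing in $\omega$.
Let $M$ and $M'$ be optimal for $\omega$ and $\omega\cup\{b\}$, where $b\notin\omega$. Suppose that a piece of site $s$ lies in $M\setminus M'$.
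Its own right vertex is an end of a path component of $M\triangle M'$.
Followed from that end, the path enters each of its left vertices by an edge of $M$. So it avoids the left side of $K_b$, and lies in the graph for $\omega$.
Switching both $M$ and $M'$ along this path gives new matchings of the respective graphs with the same combined weight.
This contradicts uniqueness, and proves the claim.

Put $g=\E N(z)$. We have $\Pr[A_a]\le\theta$ and $\sum_a\Pr[A_a]\le g$. By F2,
\[
\Pr[N(z)=0]\ge\prod_a(1-\Pr[A_a])\ge e^{-g/(1-\theta)}\ge e^{-g}-\frac{\theta\,ge^{-g}}{1-\theta}\ge e^{-g}-\theta .
\]
By~(\ref{eq:kappa}), the integrand in~(\ref{eq:switch}) is at most $\kappa(F(z))+\theta$, and the integral is at most $\psi(Q)+\theta$.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $q\ge9$ be a perfect square with $q|\mc{S}|\le n$, and let the values $X(a)$ be independent and uniform on $[q]$. For every price curve $Q$,
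\[
\E\,\nu(K_X)\le\sum_{j=1}^nu_Q(\lambda^j)+n\psi(Q)+\frac{(d+3)n}{\sqrt q}.
\]
\end{lemma}
\begin{proof}
Put $\tau=1/\sqrt q$. For an integer $0\le y\le q$ and $0\le t\le1-y/q$, build a random graph by treating the labels independently as follows.
For each $y'\in[y]$, with probability $1/q$ the pieces of $a$ are inserted as if $X(a)=y'$.
With probability $t$, the label $a$ is priced, using prices of its own.
Otherwise $a$ is {\em absent}, and its pieces are omitted.
Let $g_y(t)$ be the expected value of $\nu$.

The function $g_y$ is a polynomial. Its derivative is the sum over $a$ of the expected value of $D_a$ in the graph formed by the other labels. In particular $0\le g_y'\le dn$.
The graph for $(y+1,t)$ arises from the graph for $(y,t)$ by giving each absent label the value $y+1$ with probability $\theta=1/(q-y-qt)$.
If $1-y/q-t\ge\tau$, then $\theta\le\tau$.
Each label is absent with probability $1/(q\theta)$, so Lemma~\ref{lem:layer} then gives
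\begin{equation}\label{eq:step}
g_{y+1}(t)\le g_y(t)+\frac{g_y'(t)}q+|\mc{S}|(\psi(Q)+\tau).
\end{equation}

For $y\le y^*=q-2\sqrt q$, let $\bar g_y$ be the average of $g_y$ over $[1-2\tau-\frac yq,\ 1-\tau-\frac yq]$.
Let $y<y^*$, and let $[t_0,t_1]$ be the interval belonging to $y+1$. Then
\begin{eqnarray*}
\lefteqn{\int_{t_0}^{t_1}\Big(g_y(t)+\frac{g_y'(t)}q-g_y\big(t+\tfrac1q\big)\Big)dt}\\
&=&\int_{t_0}^{t_0+1/q}(g_y(t)-g_y(t_0))\,dt-\int_{t_1}^{t_1+1/q}(g_y(t)-g_y(t_1))\,dt\ \le\ \frac{dn}{2q^2}.
\end{eqnarray*}
Averaging~(\ref{eq:step}) over $[t_0,t_1]$ thus gives
$\bar g_{y+1}\le\bar g_y+|\mc{S}|(\psi(Q)+\tau)+dn/(2\tau q^2)$.
Summing over $y$, we obtain $\bar g_{y^*}\le\bar g_0+n\psi(Q)+(1+d/2)\tau n$.

At one end, $\bar g_0\le g_0(1)\le\sum_ju_Q(\lambda^j)$.
Indeed, when all labels are priced, each group takes its best piece. Among its pieces with the same label and site only a heaviest one matters, and the remaining prices are independent.
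At the other end, the graph for $(y^*,0)$ is $K_X$ with at most $2\tau n$ right vertices deleted. Hence $\E\,\nu(K_X)\le g_{y^*}(0)+2\tau n\le\bar g_{y^*}+2\tau n$.
\end{proof}

\subsection{From independent values to permutations}

The reduction hashes by random permutations.
The next lemma shows that this hardly matters, because a nearly optimal matching can be computed locally, as in~\cite{NO08}.

\begin{lemma}\label{lem:perm}
Let $1/\delta$ be an integer, let $C=d/\delta$, and let $q$ be sufficiently large in terms of $d$ and $\delta$ only.
Consider a piece system with $q|\mc{S}|\le n$ whose labels are pairs $(\beta,i)$ with $i\in[q]$.
Suppose that every site has at most $Cq$ pieces, and that no site has pieces with labels $(\beta,i)$ and $(\beta,i')$ where $i\ne i'$.
Let $X'(\beta,i)=\sigma_\beta(i)$, where the $\sigma_\beta$ are independent uniform permutations of $[q]$, and let $X$ have independent uniform values. Then
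$\E\,\nu(K_{X'})\le\E\,\nu(K_X)+4\delta n$.
\end{lemma}
\begin{proof}
In either graph, delete the right vertices of degree above $C$. There are at most $\delta n$ of them.
Then run $C/\delta^2$ rounds of the following ascending auction~\cite{DGS86}, starting from zero prices and breaking ties by fixed names.
The {\em profit} of an edge is its weight minus the price of its right vertex.
A group is {\em active} if it is unmatched and has an edge of positive profit.
In each round, every active group proposes along a most profitable edge.
Every right vertex that receives proposals accepts one, releases its previous partner, and raises its price by $\delta$.

The number of active groups never increases, and there are at most $n/\delta$ price rises in total.
A round with more than $\delta n$ active groups causes more than $\delta n/C$ rises. So at most $\delta n$ groups are active at the end.
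Every matched group is within $\delta$ of its best profit, taken to be at least $0$, and every vertex with a positive price is matched.
The sum of all prices and best profits bounds the weight of every matching.
Hence, counting the deleted vertices, the final matching has weight at least $\nu-3\delta n$.

Fix a group. The weight of its final edge lies in $[0,1]$ and depends only on a neighborhood of bounded radius.
It can be found by a deterministic procedure with two kinds of queries.
A {\em look-up} reveals the value of one label.
A {\em scan} of $(s,y)$ tests the labels at site $s$, one by one, for having value $y$. It stops early once more than $C$ pieces have been found.
The number of queries, and the number of labels whose values become known, are at most some $m=m(d,\delta)$.
It suffices to show that the transcripts under $X$ and $X'$ have total variation distance at most $\delta$.

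A transcript specifies the known values, together with some excluded values for other labels.
For each $\beta$ there are at most $m$ exclusions, because a scan tests at most one label $(\beta,\cdot)$.
At most $mCq$ symbols $\beta$ have an exclusion.
Call the transcript {\em good} if no two known labels with the same $\beta$ have the same value.
Under $X$, each query destroys goodness with probability at most $m/(q-m)$.

The probability of a good transcript is a product over $\beta$ in both models.
If $\beta$ has no known label and $r$ exclusions, its factor is at least $1-r/q$ under $X'$ and at most $e^{-r/q}$ under $X$. The ratio is at least $1-m^2/q^2$.
If $\beta$ has $c\ge1$ known labels, its factor is at least $q^{-c}(1-\frac m{q-m})$ under $X'$ and at most $q^{-c}$ under $X$. There are at most $m$ such $\beta$.
So the total variation distance is at most $Cm^3/q+2m^2/(q-m)$, which is at most $\delta$ for large $q$.
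\end{proof}

\subsection{The reduction}

An instance of {\em Label Cover} consists of permutations $\phi_1,\ldots,\phi_D$ of $[m]$ and maps $\pi_{v,t}:\Sigma\to\Sigma'$ for $v\in[m]$ and $t\in[D]$.
Labelings $\alpha:[m]\to\Sigma$ and $\beta:[m]\to\Sigma'$ {\em satisfy} $(v,t)$ if $\pi_{v,t}(\alpha(v))=\beta(\phi_t(v))$.
The {\em value} of the instance is the largest fraction of pairs that can be satisfied.

For every $\eta>0$ there are constants $D,|\Sigma|,|\Sigma'|$ for which it is NP-hard to distinguish value $1$ from value at most $\eta$~\cite{ALM98,Raz98,Fei98}.
This theorem is usually stated for biregular constraint graphs of constant degrees.
To get the form above, replace each vertex by as many clones as its degree, and each edge by all edges between the corresponding clones.
This preserves the value and gives a regular bipartite graph, which splits into perfect matchings.

The construction below combines the partition systems of~\cite{Fei98} with a cloning step that makes sets almost disjoint, an idea used in~\cite{CKL21}.

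\begin{theorem}\label{thm:hard}
For every $\epsilon>0$ there is a $k_0$ such that the following holds for every fixed $k\ge k_0$.
Given an instance of PFP for $\mc{K}_k$ with $n$ vertices of each color and weights in $\{0,1\}$, it is NP-hard to distinguish optimum $n\binom k2$ from optimum at most $(\gamma+\epsilon)\,n\binom k2$.
\end{theorem}
\begin{proof}
Choose $\delta\le\epsilon/21$ such that $d=1/\delta$ is an integer, and put $C=d/\delta$.
Choose a perfect square $q$ that is large enough for Lemma~\ref{lem:perm} and has $(d+3)/\sqrt q\le\delta$.
Take a Label Cover instance with $\eta=\delta/(C^2q^4)$.
Put $\Delta=q|\Sigma|$, $b=\Delta^2/\delta$ and $\rho=4b^2/\delta$.

{\em Construction.}
A {\em seed} is a triple $(t,r,\sigma)$, where $t\in[D]^q$, $r\in\mathbb{Z}_\rho^{[q]\times\Sigma}$, and $\sigma=(\sigma_\beta)_{\beta\in\Sigma'}$ is a family of permutations of $[q]$.
Let $k_0$ be $1/\delta$ times the number of seeds.
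For $k\ge k_0$, give each of the $k$ colors a seed, as evenly as possible.
The average over colors of a nonnegative function of the seed is then at most $1+\delta$ times its average over seeds.

Each color class is a copy of $[m]\times\mathbb{Z}_\rho\times[q]$, so $n=m\rho q$.
For every $(v,i,\alpha,\xi)\in[m]\times[q]\times\Sigma\times\mathbb{Z}_\rho$ we define a {\em block} with one vertex of each color. In a color with seed $(t,r,\sigma)$, this vertex is
\begin{equation}\label{eq:block}
\big(\phi_{t_i}(v),\ \xi+r_{i,\alpha},\ \sigma_\beta(i)\big),\qquad\mbox{where }\beta=\pi_{v,t_i}(\alpha).
\end{equation}
An edge has weight $1$ if some block contains both its ends, and weight $0$ otherwise.
The instance has size polynomial in $m$.

Distinct blocks with the same $(i,\alpha)$ are disjoint, so each vertex lies in at most $\Delta$ blocks.
Two blocks with different $(i,\alpha)$ agree in the second coordinate for a $1/\rho$ fraction of the seeds. So any two blocks share at most $2k/\rho$ vertices.

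{\em Completeness.}
Suppose that labelings $\alpha,\beta$ satisfy all pairs, and take the $n$ blocks $(v,i,\alpha(v),\xi)$.
Consider a vertex $(z,\zeta,y)$ in a color with seed $(t,r,\sigma)$.
By~(\ref{eq:block}), it lies in exactly one of these blocks, given by $i=\sigma_{\beta(z)}^{-1}(y)$, $v=\phi_{t_i}^{-1}(z)$ and $\xi=\zeta-r_{i,\alpha(v)}$.
So these blocks form a solution of weight $n\binom k2$.

{\em Soundness.}
Suppose that the value is at most $\eta$, and fix any solution. We proceed in three steps.

{\em Step 1: cutting groups into pieces.}
Consider a group $j$, and let $f_B$ be the fraction of its vertices in block $B$.
Its weight is at most $\binom k2\sum_Bf_B^2$, and $\sum_Bf_B\le\Delta$.
The blocks with $f_B<\delta/\Delta$ contribute at most $\delta$ to $\sum_Bf_B^2$.
There are at most $b$ other blocks. Assign each vertex of the group that lies in some of them to exactly one.
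This lowers each of their fractions by at most $2b/\rho$, and their sum of squares by at most $4b^2/\rho=\delta$.

Discard the resulting disjoint parts that have fewer than $\delta k$ vertices. They contribute at most $\delta$.
At most $d$ parts remain. We call them {\em pieces}, and give a piece $e$ the weight $\lambda_e=|e|/k$.
The whole solution has weight at most
\begin{equation}\label{eq:pieces}
\binom k2\Big(\sum_j\|\lambda^j\|^2+3\delta n\Big).
\end{equation}

For given $t$ and $r$, we form a piece system with sites $[m]\times\mathbb{Z}_\rho$.
A piece cut from block $(v,i,\alpha,\xi)$ gets site $(\phi_{t_i}(v),\xi+r_{i,\alpha})$ and label $(\pi_{v,t_i}(\alpha),i)$.
Let $K(t,r,\sigma)$ be its graph under the map $(\beta,i)\mapsto\sigma_\beta(i)$.
In a color with this seed, the edge of a piece leads to the vertex~(\ref{eq:block}) of its block.

The pieces that contain a vertex of this color form a matching of $K(t,r,\sigma)$, because pieces are disjoint and each group has one vertex of each color.
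A piece $e$ belongs to this matching for a $\lambda_e$ fraction of the colors. Since $\nu\le n$, a uniform seed therefore satisfies
\begin{equation}\label{eq:match}
\sum_j\|\lambda^j\|^2\le\E\,\nu(K(t,r,\sigma))+\delta n .
\end{equation}

{\em Step 2: few sites are bad.}
Call $(v,i)$ {\em heavy} if more than $Cq\rho$ pieces come from blocks $(v,i,\cdot,\cdot)$.
Given $t$ and $r$, call a site {\em bad} if
\begin{itemize}
\parskip=0pt
\item[(a)] it has more than $Cq$ pieces; or
\item[(b)] it has a piece from a heavy pair; or
\item[(c)] it has two pieces from non-heavy pairs with labels $(\beta,i)$ and $(\beta,i')$, where $i\ne i'$.
\end{itemize}
There are at most $dn$ pieces and exactly $n/q$ sites, so (a) holds for at most a $\delta$ fraction of the sites.
There are at most $\delta m$ heavy pairs, and each reaches at most $\rho$ sites. So the same bound holds for~(b).

For (c), let $x_{v,i}(\alpha)$ be the number of pieces from blocks $(v,i,\alpha,\cdot)$ divided by $Cq\rho$, or $0$ if $(v,i)$ is heavy.
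Then $\sum_\alpha x_{v,i}(\alpha)\le1$. Complete each $x_{v,i}$ arbitrarily to a probability distribution $\hat x_{v,i}\ge x_{v,i}$.
Fix $i\ne i'$, and choose labelings at random.
Draw $\alpha(v)$ from $\hat x_{v,i}$.
Independently, for each $z$, pick $t'\in[D]$ uniformly, put $v'=\phi_{t'}^{-1}(z)$, draw $\alpha'$ from $\hat x_{v',i'}$, and set $\beta(z)=\pi_{v',t'}(\alpha')$.
These labelings satisfy at most an $\eta$ fraction of the pairs. So, for uniform $z,t_i,t_{i'}$, with $v=\phi_{t_i}^{-1}(z)$ and $v'=\phi_{t_{i'}}^{-1}(z)$,
\[
\E\sum_{\alpha,\alpha'}x_{v,i}(\alpha)\,x_{v',i'}(\alpha')\,{\bf 1}\big[\pi_{v,t_i}(\alpha)=\pi_{v',t_{i'}}(\alpha')\big]\le\eta .
\]
Two pieces with $i\ne i'$ have the same second site coordinate with probability $1/\rho$ over $r$.
Hence the expected number of pairs of pieces as in (c) is at most $q^2\cdot m\cdot(Cq\rho)^2\eta/\rho=\delta m\rho$.
In total, the expected fraction of bad sites is at most $3\delta$.

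{\em Step 3: bounding the matchings.}
Deleting a site and its pieces lowers $\nu$ by at most $q$, and does not raise any $u_Q(\lambda^j)$.
Delete the bad sites, and apply Lemmas~\ref{lem:perm} and~\ref{lem:hash} for each fixed $t,r$.
For every price curve $Q$, this gives
\[
\E\,\nu(K(t,r,\sigma))\le\sum_ju_Q(\lambda^j)+n\psi(Q)+8\delta n .
\]
Insert this into~(\ref{eq:match}), multiply by $2$, and subtract $\sum_j\|\lambda^j\|^2$:
\[
\sum_j\|\lambda^j\|^2\le\sum_j\big(2u_Q(\lambda^j)-\|\lambda^j\|^2\big)+2n\psi(Q)+18\delta n .
\]
Let $\mu$ be the law of $\lambda^j$ for a uniform $j\in[n]$.
The infimum of the right side over $Q$ is $(\Gamma(\mu)+18\delta)n\le(\gamma+18\delta)n$.
By~(\ref{eq:pieces}), the solution has weight at most $(\gamma+21\delta)\,n\binom k2$.
\end{proof}

Solutions can be checked in polynomial time. So Theorem~\ref{thm:hard} also rules out randomized algorithms with a constant expected ratio above $\gamma$ for large $k$, unless NP$\,=\,$RP.

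\begin{corollary}\label{cor:price}
Consider partitioning $V$ into any number of groups of size at most $k$, so as to maximize the weight inside the groups.
For every fixed $k$, this problem has a randomized polynomial-time $\frac12$-approximation.
If the vertices have $k$ colors and every group must contain them in the same proportions as $V$, then ratio $0.49$ is NP-hard for every sufficiently large fixed $k$.
\end{corollary}
\begin{proof}
The first part is the rounding of~\cite{KT02}.
Maximize $\sum_Sw(S)x_S$ over the sets $S$ of size at most $k$, subject to $x\ge0$ and $\sum_{S\ni v}x_S=1$ for all $v$.
Give each $S$ an independent exponential clock of rate $x_S$, and send each vertex to the earliest set containing it.
If $y=\sum_{S\ni v,v'}x_S$, then $v$ and $v'$ end up together with probability $y/(2-y)\ge y/2$.

In the instances of Theorem~\ref{thm:hard}, the proportional groups of size at most $k$ are exactly those with one vertex of each color.
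So the second part follows from $\gamma<0.49$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Unless NP$\,=\,$RP, the supremum of the expected ratios achievable in polynomial time for every fixed rule is exactly $\gamma$, and the rainbow rules already force this value.

Several questions remain.
First, we have located $\gamma$ only between $0.453$ and $0.49$, and we know no closed form for it.
Second, the hard instances use as many colors as seats. We have not determined the threshold for large cliques with two colors, or for uncolored groups of size exactly $k$. Corollary~\ref{cor:price} compares with groups of size at most $k$.
Third, the hardness proof needs dense patterns, so triangles, cycles and paths may admit better ratios.
Finally, the exponent of our running time depends on the rule and on $\epsilon$, and a faster or deterministic algorithm would be of interest.

\appendix
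\section{A table for notations}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\\hline
$\mc{R}$, $\mc{K}_k$ & A rule; the rainbow rule on $k$ colors\\\hline
$\nu(K)$ & Maximum weight of a matching in $K$\\\hline
$Q$, $F$ & A price curve and its distribution function\\\hline
$u_Q$, $\psi$, $\kappa$ & The functions defined in Section~\ref{sec:basic}\\\hline
$\mu$, $\lambda$ & A distribution on $[0,1]^d$ and a vector drawn from it\\\hline
$\Gamma(\mu)$, $\gamma$ & The value of $\mu$; its supremum\\\hline
$p_i^T(\lambda)$ & Probability that the $i$-th edge of a seat is selected in the ideal tree\\\hline
$\lambda^j$ & The weights of the pieces of group $j$\\\hline
$K_X$ & The graph of a piece system under the map $X$\\\hline
$D_a(K)$ & Expected gain from pricing label $a$ in $K$\\\hline
\end{tabular}
\end{center}

\end{document}
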